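# Deep PAC-Bayesian Learning with Discontinuous Activations: Gradient Flow Convergence at Nearly Quadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep PAC-Bayesian learning trains a Gaussian distribution over the weights of a neural network. One attraction of the method is that it can train networks whose activation has no derivative. Its convergence theory, however, assumes a smooth activation and a width of order $2^{O(L)}n^4/\lambda_0^4$, where $L$ is the depth, $n$ the sample size and $\lambda_0$ the least eigenvalue of a limiting kernel. We remove the smoothness assumption and reduce the width.

Consider unit-norm inputs, bounded labels, a fixed positive initial noise level and any measurable activation of at most linear growth. We prove that gradient flow on the squared loss of the expected output converges to zero loss at rate $\lambda_0>0$ once the width is $\widetilde\Omega(n^2/\lambda_0^2)$. All means and all softplus-parameterized standard deviations are trained. The prefactor is explicit up to an absolute constant, and for the sign activation it does not depend on the depth. With a KL penalty, fixed variances and a larger polynomial width, we also show that training reaches the unique global minimizer, which approximates kernel ridge regression with an explicit kernel.

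## 1 Introduction

A probabilistic neural network (PNN) draws its weights from a trainable distribution. Averaging over Gaussian weights makes the output a smooth function of the distribution's parameters, even if every neuron is a threshold unit. This is the basis of PAC-Bayesian algorithms for binary activated networks (Letarte et al., 2019; Biggs & Guedj, 2020).

The manuscript *Analyzing Deep PAC-Bayesian Learning with Neural Tangent Kernel*, cited below as [PNTK], studies the optimization of deep PNNs. Its main theorem (Theorem 4.2 there) gives exponential decay of the training loss for Lipschitz, smooth activations at width $2^{O(L)}n^4/\lambda_0^4$. The proof passes a weight perturbation through the network and pays a Lipschitz constant at each layer. This excludes threshold units and produces the exponential factor. Two questions follow.

**Q1:** Does training converge when the activation is not even continuous?

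**Q2:** How much of the width requirement is caused by the layerwise Lipschitz argument?

We address both by using the weight noise in place of regularity. Under the prior, the last hidden layer fluctuates by only about $m^{-1/2}$ in each direction, where $m$ is the width. A posterior with moderate KL divergence therefore cannot move the expected features far.

Our contributions, for unit-norm inputs and bounded labels, are the following.

- **Convergence without regularity.** For every measurable activation of at most linear growth, and fixed positive initial noise, gradient flow converges at rate $\lambda_0>0$ at width $\widetilde\Omega(n^2/\lambda_0^2)$ (Theorem 4.1). The standard deviations are trained through a softplus link, or directly if the activation is Lipschitz and smooth.
- **Depth dependence.** The factor $2^{O(L)}$ is replaced by quantities that concern only the norms of the layers. The resulting prefactor is independent of depth for the sign activation. For tanh with unit total weight variance and noise variance $1/L$, the whole width requirement is polynomial in $L$ (Corollary 4.2).
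- **Kernel ridge regression.** With the KL term and fixed variances, we prove global convergence and an $\widetilde O(m^{-1/2})$ approximation by kernel ridge regression, for the same activations and a larger polynomial width (Theorem 4.3).

## 2 Related Work

**PAC-Bayesian learning.** The closest work is [PNTK]. Clerico & Guedj (2023) derive regularized kernel dynamics at infinite width for smooth activations and apply them to shallow PNNs. Without weight noise, the tangent kernel diverges as the activation approaches the sign function (Eilers et al., 2024). We know of no earlier finite-width global convergence theorem for training all layers of a deep PNN with a discontinuous activation.

**Width requirements.** For deterministic smooth networks, Huang & Yau (2020) lowered the $n^4$ requirement of Du et al. (2019) to $n^3$. Quadratic width is known for pyramidal smooth networks, with a factor $2^{O(L)}$ (Nguyen & Mondelli, 2020). Nguyen (2021) obtains quadratic width for shallow ReLU networks and cubic width for deep ones. Zou & Gu (2019) need $n^8\,\mathrm{poly}(L)$ for ReLU, while Noy et al. (2021) obtain quadratic width through a surrogate with fixed activation patterns. Subquadratic widths are available with tuned initializations, for shallow networks or random data (Song et al., 2021; Bombari et al., 2022).

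Among recent results, the kernel approximation of Zhou et al. (2026) assumes bounded $C^2$ activations and has a factor $C^L$. Tsipory et al. (2026) control the tangent kernel along Langevin dynamics by a change of measure. Their theorem assumes bounded $C^2$ activations, constant depth and at least quadratic width, and gives convergence to a positive loss floor.

**Techniques.** We borrow the following ideas.

- The Rényi change of measure comes from Bégin et al. (2016). Tsipory et al. (2026) use it in a convergence proof.
- Tracking only the last hidden layer follows Nguyen (2021), and the path-length estimate follows Oymak & Soltanolkotabi (2019).
- Dual activations come from Daniely et al. (2016), and Agarwal et al. (2020) use them to study conditioning across depth. Schoenholz et al. (2017) observed that noise destroys criticality at infinite width.
- Lemma A.4 is a variant of the chaining bounds of Rudelson & Vershynin (2008) and Guédon et al. (2008), with the covering argument of Zhang (2002).
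- Linearization through a Hessian bound follows Liu et al. (2020).

## 3 Preliminary

**Notation.** We write $|\cdot|$ for Euclidean and Hilbert norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The variable $Z$ is standard normal. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $L,n\ge2$, $m\ge3$, $\delta\in(0,1)$, and the data satisfy $|x_i|=1$ and $|y_i|\le1$.

### 3.1 Deep probabilistic neural network

Let $\sigma:\mathbb R\to\mathbb R$ be Borel measurable, of at most linear growth, and not almost everywhere zero. The network has hidden width $m$ and is given by
$$x^{(0)}=x,\qquad x^{(l)}=m^{-1/2}\sigma(W^{(l)}x^{(l-1)})\quad(1\le l<L),\qquad f=W^{(L)}x^{(L-1)}.$$
Its weights are $W=\mu+\psi(\omega)\odot\xi$, with $\xi$ standard Gaussian. At initialization, the entries of $\mu$ are independent $\mathcal N(0,c_\mu^2)$ with $c_\mu>0$, and every entry of $\psi(\omega)$ equals $s>0$. The link $\psi$ is either the softplus $\log(1+e^\omega)$, used in the experiments of [PNTK], or the identity, used in its theory. Set
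$$v=c_\mu^2+s^2,\qquad \rho=c_\mu^2/v,\qquad \tau=s/\sqrt v,\qquad\text{so that }\rho+\tau^2=1.$$

### 3.2 Deep PAC-Bayesian learning

Let $Q$ be the law of the weights, $Q_0$ its initial value, and $\hat f(x)=\mathbb E_Qf(x)$. The objectives are
$$\mathcal R=\tfrac12|\hat f(X)-y|^2,\qquad \mathcal L=\mathcal R+\lambda\,\mathrm{KL}(Q\|Q_0).$$
The output and the loss are normalized as in the proof of Theorem 4.2 of [PNTK]. That proof replaces $\hat f$ by a network in which the expectation is taken separately in each layer. We analyze the exact expectation, so our kernel is that of the exact expected features. The two models coincide for $L=2$ and differ in general.

### 3.3 Limiting kernel

Let $q_0=1$, and for $1\le l<L$ define
$$q_l=\mathbb E\,\sigma(\sqrt{vq_{l-1}}Z)^2,\qquad \sigma_l(z)=\sigma(\sqrt{vq_{l-1}}z)/\sqrt{q_l},\qquad q=q_{L-1}.$$
Let $a_{l,j}$ be the orthonormal Hermite coefficients of $\sigma_l$, so that $\sum_ja_{l,j}^2=1$. The dual activation $\hat\sigma_l(t)=\sum_ja_{l,j}^2t^j$ equals $\mathbb E\sigma_l(Z)\sigma_l(Z')$ for standard normals with correlation $t$. Define
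$$k_0(x,x')=\langle x,x'\rangle,\qquad k_l=\hat\sigma_l(\rho k_{l-1}),\qquad K_\infty=q\,k_{L-1}(X,X),\qquad\lambda_0=\lambda_{\min}(K_\infty).\tag{1}$$

Two further constants describe the activation. The first is any $B\ge1$ such that $|\sigma_l(z)|\le B(1+|z|)$ for all $l$ and $z$. The second is
$$\Gamma=\max_{l<L}\sum_{j=1}^l\prod_{i=j+1}^l|\kappa_i|,\qquad \kappa_i=\tfrac12\mathbb E[\sigma_i(Z)^2(Z^2-1)].$$
It measures how errors in the norms of the layers accumulate. Neither constant involves a derivative of $\sigma$.

## 4 Main Theoretical Results

Theorem 4.1 treats $\mathcal R$, Corollary 4.2 evaluates its constants, and Theorem 4.3 treats $\mathcal L$.

### 4.1 Optimization analysis

**Theorem 4.1 (Convergence for measurable activations).** *In the setting of Section 3, let $\psi$ be the softplus link. Suppose $\lambda_0>0$ and*
$$m\ge C\,(v+v^{-1})\,\frac{B^8\Gamma^4\,q(1+q)}{\tau^{18}}\;\frac{n^2}{\lambda_0^2}\,\log\frac e\delta\,\log^6m.\tag{2}$$
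*Then, with probability at least $1-\delta$ over the initialization, the gradient flow of $\mathcal R$ in $(\mu,\omega)$ exists for all $t\ge0$, converges, and satisfies*
$$\mathcal R(t)\le e^{-\lambda_0t}\,\mathcal R(0).$$
*The same holds for the identity link if $\sigma'$ is Lipschitz and every $\sigma_l$ is $B$-Lipschitz.*

The condition $\lambda_0>0$ holds whenever $\sigma$ is not almost everywhere affine and $x_i\ne\pm x_j$ for $i\ne j$ (Appendix C).

To compare with [PNTK], fix $c_\mu$ and $s$, and suppose the $q_l$ stay between two positive constants. Then $B=O(1)$ and $\Gamma\le2^{O(L)}$. Even in this worst case, (2) replaces $n^4/\lambda_0^4$ by $n^2/\lambda_0^2$ up to logarithms. For common activations, $\Gamma$ is much smaller.

**Corollary 4.2.** *With the softplus link, the following hold.*

1. *For $\sigma=\mathrm{sign}$ we have $B=\Gamma=q=1$. Thus (2) depends on the depth only through $\lambda_0$.*
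2. *Suppose $\sigma$ is monotone and $|\sigma(tz)|\le t|\sigma(z)|$ for all $t\ge1$ and all $z$. Then one may take $B=4$, and $\Gamma\le L$, for every $v$. Examples are the step function, ReLU, leaky ReLU, ELU, tanh, sigmoid and softplus.*
3. *Let $\sigma=\tanh$, $v=1$ and $s^2=1/L$. Let $\lambda_1$ be the least eigenvalue of the matrix $(\hat\sigma_1(\langle x_i,x_j\rangle/2))_{ij}$, which does not depend on $L$. Then $\lambda_0\ge c\lambda_1/L$. If $\lambda_1>0$, then (2) holds once $m\ge CL^{14}n^2\lambda_1^{-2}\log(e/\delta)\log^6m$.*

At a fixed noise level, $\lambda_0/q$ itself decays exponentially with depth (Lemma A.1). This is why part 3 lets the noise decrease with $L$.

### 4.2 Training with KL divergence

As in Theorem 4.3 of [PNTK], we now keep the standard deviations equal to $s$. Then
$$\mathcal L=\mathcal R+\tfrac\gamma2|\mu-\mu(0)|^2,\qquad\gamma=\lambda/s^2>0.$$
Regard $k_{L-1}$ in (1) as a function of $\rho$, with the $\sigma_l$ fixed, and define
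$$\Theta(x,x')=q\,\frac{\partial}{\partial\rho}\big[\rho\,k_{L-1}(x,x')\big].$$

**Theorem 4.3 (Kernel ridge regression).** *In the setting of Section 3 with fixed variances, let $x$ be a unit vector. Put $\bar n=1+n/\gamma$ and*
$$A=LB\Gamma\tau^{-1}(v+v^{-1})(1+q)\log(mn/\delta).$$
*If $m\ge A^C\bar n^4$, the following hold with probability at least $1-\delta$. The objective $\mathcal L$ has a unique global minimizer $\mu_*$. Gradient flow satisfies $|\mu(t)-\mu_*|\le e^{-\gamma t/2}|\mu(0)-\mu_*|$. With $\hat f_0$ the initial expected output,*
$$\Big|\hat f(x;\mu_*)-\hat f_0(x)-\Theta(x,X)\big(\Theta(X,X)+\gamma I\big)^{-1}\big(y-\hat f_0(X)\big)\Big|\le\frac{A^C\bar n^3}{\sqrt m}.$$

This theorem needs no assumption on $\lambda_0$.

## 5 Proof Sketch

### 5.1 Proof of Theorem 4.1

Let $F$ be the $m\times n$ matrix whose columns are the expected last hidden layers $\mathbb E_Qx_i^{(L-1)}$. The proof has three steps.

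**Step 1.** At initialization, $F^\top F$ is close to $K_\infty$. The noise makes recursion (1) contract in a weighted metric for every activation, so errors in correlations remain controlled at every depth.

**Step 2.** Under $Q_0$, every unit linear functional of the normalized last hidden layer has centered $L^p$ norm $\widetilde O(\sqrt{p/m})$. This is the main new estimate, and it is governed by the same contraction factors. A change of measure then bounds the movement of each column of $F$ by $\widetilde O(\sqrt{p/m})$ whenever the KL divergence is at most a small multiple of $p$.

**Step 3.** While $F$ is well conditioned, the flow stays in a region where $p=\widetilde O(n/\lambda_0)$ suffices. Hence $\|F-F(0)\|^2=\widetilde O(n^2/(\lambda_0m))$, which (2) makes a small fraction of $\lambda_0$.

Appendix A contains the full proof.

### 5.2 Proof of Theorem 4.3

We split the noise into three independent parts. The first bounds the Jacobian of the features through Step 2. The second converts this into a Hessian bound, and the third makes that bound uniform on a ball. We identify $\Theta$ by differentiating the overlap of two noisy networks with respect to their correlation. Appendix B contains the full proof.

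## 6 Conclusion and Discussion

Weight noise alone supplies the regularity needed to prove convergence of deep PNNs at nearly quadratic width. The results concern gradient flow with exact expectations, and the loss of the expected output rather than the Gibbs risk. Their constants grow polynomially as the noise vanishes. We have not optimized these powers, and we do not claim that quadratic width is necessary.

## A Proof of Theorem 4.1

Put $\ell=\log m$. After division by $\sqrt v$, the initial hidden weights are $W=\sqrt\rho M+\tau\Xi$. Here the initialization $M$ and the noise $\Xi$ are independent and standard Gaussian. The normalized features $h^{(l)}=x^{(l)}/\sqrt{q_l}$ satisfy
$$h^{(l)}=m^{-1/2}\sigma_l(W^{(l)}h^{(l-1)}).$$
Write $N_l=|h^{(l)}|^2$ and $h^{(l)}=\sqrt{N_l}\,u^{(l)}$ with $|u^{(l)}|=1$. If $N_l=0$, take any fixed unit vector. Note that $|h^{(l)}-u^{(l)}|\le|N_l-1|$.

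Call $p\ge2$ *admissible* if
$$m\ge C_0B^8\Gamma^4\tau^{-2}Lp\,\ell,$$
where $C_0$ is a large absolute constant. We repeatedly use two standard inequalities.

- Markov's inequality gives $\mathbb P(|X|>e\|X\|_p)\le e^{-p}$.
- Bernstein's inequality shows that an average of $m$ independent centered variables with subexponential norm at most $K$ has $L^p$ norm at most $CK\sqrt{p/m}$, for $2\le p\le m$.

### A.1 Step 1. The kernel at initialization

Let $c_l=k_l(x,x)$, which is the same for all unit $x$. By induction, $|k_l|\le c_l\le1$. Define
$$\chi_l=\sum_{j\ge1}a_{l,j}^2\rho^j\sum_{i=0}^{j-1}c_{l-1}^i.$$

**Lemma A.1 (Contraction).**

1. *If $|t|\le1$ and $|k|\le c_{l-1}$, then $|\hat\sigma_l(\rho t)-\hat\sigma_l(\rho k)|\le\chi_l|t-k|$. Moreover $\chi_l\le\tau^{-2}$.*
2. *Let $e_0=0$ and $\varepsilon\ge0$. If $e_l\le\chi_le_{l-1}+\varepsilon$ for all $l$, or $e_l\le\sqrt{\chi_l}\,e_{l-1}+\varepsilon$ for all $l$, then $e_l\le2\varepsilon/\tau^2$.*
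3. *$\lambda_0\le2q\rho^{L-1}/\tau^2$.*

**Lemma A.2 (Norms and overlaps).** *Let $h'^{(l)},u'^{(l)}$ be computed from a unit input $x'$, possibly equal to $x$, with the same $M$ and independent noise. For admissible $p$,*
$$\|N_l-1\|_{2p}\le CB^2\Gamma\sqrt{p/m},$$
$$\|\langle u^{(l)},u'^{(l)}\rangle-k_l\|_p+\|\langle h^{(l)},h'^{(l)}\rangle-k_l\|_p\le CB^3\Gamma\tau^{-3}\sqrt{p/m}.$$

*Proof of Lemma A.1.* The Lipschitz bound follows from $|t^j-k^j|\le|t-k|\sum_{i<j}|k|^i$.

Let $\nu_l=1-\rho c_l\in[\tau^2,1]$. Since $\rho^j\sum_{i<j}c_{l-1}^i\le\rho\sum_{i<j}(\rho c_{l-1})^i$, we have
$$\chi_l\nu_{l-1}\le\rho(1-c_l)=\nu_l-\tau^2.$$
Thus $\chi_l\le\rho\nu_l/\nu_{l-1}\le\tau^{-2}$. In the first case of part 2, induction gives $e_l\le\varepsilon\nu_l/\tau^2$. In the second it gives $e_l\le2\varepsilon\sqrt{\nu_l}/\tau^2$, because $\sqrt{\nu_l-\tau^2}\le\sqrt{\nu_l}-\tau^2/2$.

Finally, testing $K_\infty$ on $(1,-1,0,\dots,0)/\sqrt2$ gives
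$$\lambda_0\le q\big(c_{L-1}-k_{L-1}(x_1,x_2)\big)\le2q\prod_l\chi_l\le2q\rho^{L-1}/\tau^2.\qquad\square$$

*Proof of Lemma A.2.* **Norms.** Let $V_l(N)=\mathbb E\sigma_l(\sqrt NZ)^2$. Then $V_l(1)=1$. Differentiating the Gaussian density gives $V_l'(1)=\kappa_l$ and $|V_l''|\le CB^2$ on $[1/2,2]$.

Write $N_l=V_l(N_{l-1})+\varepsilon_l$. Given the previous layers, $\varepsilon_l$ is an average of independent centered variables with subexponential norm at most $CB^2(1+N_{l-1})$.

Let $E_l$ be the event that $|N_j-1|\le c/(B^2\Gamma)$ for all $j\le l$. For small $c$, Taylor's formula and iteration show that, on $E_{l-1}$,
$$|N_l-1|\le\sum_{j=1}^l\Big(\prod_{i=j+1}^l|\kappa_i|\Big)\Big(|\varepsilon_j|+\frac{|N_{j-1}-1|}{2\Gamma}\Big).$$
For $2\le P\le m$, the finite quantity $Y=\max_l\|(N_l-1)1_{E_{l-1}}\|_P$ therefore satisfies $Y\le CB^2\Gamma\sqrt{P/m}+Y/2$.

Taking $P=2p$ gives the required bound on $E_{L-1}$. Taking $P=P_*:=c'm/(B^8\Gamma^4)$, with $c'$ small, gives $\mathbb P(E_{L-1}^c)\le Le^{-P_*}$.

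On the complement we use $N_l\le2B^2(1+N_{l-1}|g|^2/m)$, where $g=W^{(l)}u^{(l-1)}$ is standard Gaussian and independent of $N_{l-1}$. This gives $\|N_l-1\|_{4p}\le(CB^2)^L$. By Hölder's inequality, the complement contributes at most $(CB^2)^L(Le^{-P_*})^{1/(4p)}$. Admissibility makes this at most $m^{-1/2}$.

**Overlaps.** Define $\Phi_l(h)$, an element of $L^2$ of the standard Gaussian measure, by
$$\Phi_l(h)(w)=\mathbb E_Z\,\sigma_l(\sqrt\rho\langle w,h\rangle+\tau|h|Z).$$
For unit vectors, $\langle\Phi_l(u),\Phi_l(u')\rangle=\hat\sigma_l(\rho\langle u,u'\rangle)$. We claim that, for unit $u$ and all $\alpha\ge0$,
$$|\Phi_l(\alpha u)-\Phi_l(u)|\le CB|\alpha-1|/\tau.\tag{3}$$
For $\alpha\notin[1/2,2]$, the left side is at most $B(3+\alpha)$, which suffices. Otherwise, differentiation of the density gives
$$\partial_\alpha\mathbb E\sigma_l(\alpha(t+\tau Z))=\alpha^{-1}\mathbb E\big[\sigma_l(\alpha(t+\tau Z))(Z^2-1+tZ/\tau)\big].$$
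This is at most $CB(1+|t|)^2/\tau$ in absolute value. Setting $t=\sqrt\rho\langle w,u\rangle$ proves (3). Only the growth bound on $\sigma_l$ was used.

Let $t_l=\langle u^{(l)},u'^{(l)}\rangle$. Given the previous layers, $\langle h^{(l)},h'^{(l)}\rangle$ is an average of independent variables with mean $\langle\Phi_l(h^{(l-1)}),\Phi_l(h'^{(l-1)})\rangle$. Their subexponential norm is at most $CB^2(1+|h^{(l-1)}|)(1+|h'^{(l-1)}|)$. Also
$$|t_l-\langle h^{(l)},h'^{(l)}\rangle|\le|N_l-1|+|N_l'-1|.$$
Bernstein's inequality, (3), the norm estimate and Lemma A.1(1) now give
$$\|t_l-k_l\|_p\le\chi_l\|t_{l-1}-k_{l-1}\|_p+CB^3\Gamma\tau^{-1}\sqrt{p/m}.$$
Since $t_0=k_0$, Lemma A.1(2) finishes the proof. $\square$

### A.2 Step 2. Stability of the expected features

For a random vector $X$ in a Hilbert space, and $p'=p/(p-1)$, define the seminorm
$$[X]_p=\sup_{|z|\le1}\|\langle z,X-\mathbb EX\rangle\|_p=\sup_{\|g\|_{p'}\le1}\big|\mathbb E[g(X-\mathbb EX)]\big|.$$
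It satisfies $[X]_p\le2\|X\|_p$. For network features, the expectations in $[\,\cdot\,]_p$ are over the noise only, so $[h^{(l)}]_p$ is a function of $M$.

**Lemma A.3 (One layer of infinite width).** *Let $u,u'$ be independent, identically distributed unit vectors. Let $p\ge2$ and $\eta=\|\langle u,u'\rangle-c_{l-1}\|_p$. Then*
$$[\Phi_l(u)]_p\le\sqrt{\chi_l}\,[u]_p+5\eta/\tau^2.$$

**Lemma A.4 (Sampling neurons).** *Let $p\ge2$, and let $\phi_1,\dots,\phi_m$ be i.i.d. random elements of a separable space $L^p(\Omega)$ over a probability space, with $|\phi_r|\le1$ pointwise. Write $(g,\phi)=\int_\Omega g\phi$, and set*
$$S=\sup_{\|g\|_{p'}\le1}\sum_r(g,\phi_r)^2,\qquad\beta^2=\sup_{\|g\|_{p'}\le1}\mathbb E(g,\phi_1)^2.$$
*Then $\|\sqrt S\|_p\le\sqrt m\,\beta+C\sqrt p\,\ell^{3/2}$.*

**Lemma A.5 (Concentration in every direction).** *For admissible $p$, any fixed unit input and every $l<L$,*
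$$\big\|[h^{(l)}]_p\big\|_p\le CB^3\Gamma\tau^{-7}\ell^2\sqrt{p/m}.$$

**Lemma A.6 (Change of measure).** *Let $Q,Q_0$ be products of nondegenerate Gaussians, let $D=\mathrm{KL}(Q\|Q_0)$, and let $p\ge9(1+D)$. Then $\mathbb E_Q|G|\le2(\mathbb E_{Q_0}|G|^p)^{1/p}$ for every measurable $G$.*

*Proof of Lemma A.3.* In this proof write $c=c_{l-1}$, $\bar u=\mathbb Eu$, $d=u-\bar u$ and $b=[u]_p$. Jensen's inequality gives
$$\|\langle u,\bar u\rangle-c\|_p\le\eta,\qquad\big||\bar u|^2-c\big|\le\eta,\qquad\|\langle d,\bar u\rangle\|_p\le2\eta.$$
By comparing inner products, we may identify $\Phi_l(u)$ isometrically with $(a_{l,j}\rho^{j/2}u^{\otimes j})_{j\ge0}$.

Fix $g$ with $\|g\|_{p'}\le1$, and put $Y_j=\mathbb E[g(u^{\otimes j}-\bar u^{\otimes j})]$. Then $Y_0=0$, $|Y_j|\le2$, and
$$Y_j=\bar u\otimes Y_{j-1}+U_j,\qquad U_j=\mathbb E[g\,d\otimes u^{\otimes(j-1)}].$$
Write a unit tensor as $\sum_kz_k\otimes e_k$ with $e_k$ orthonormal. Its inner product with $d\otimes u^{\otimes(j-1)}$ has absolute value at most $(\sum_k\langle z_k,d\rangle^2)^{1/2}$. By the triangle inequality in $L^{p/2}$, this has $L^p$ norm at most $b$. Hence $|U_j|\le b$.

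Also $|\langle\bar u\otimes Y_{j-1},U_j\rangle|\le2\eta|Y_{j-1}|$. Therefore
$$|Y_j|^2\le c|Y_{j-1}|^2+b^2+6\eta|Y_{j-1}|.$$
Let $\Sigma_j=\sum_{i<j}c^i=1+c\Sigma_{j-1}$. We claim that $|Y_j|\le\sqrt{\Sigma_j}\,b+3j\eta$. Suppose this holds for $j-1$, and put $y=\sqrt{\Sigma_j}\,b+3(j-1)\eta$. Then $c|Y_{j-1}|^2+b^2\le y^2$ and $|Y_{j-1}|\le y$. So $|Y_j|\le y+3\eta$, proving the claim.

It remains to correct the centering. Let $\pi(t)=t^j-c^j-jc^{j-1}(t-c)$, so that $|\pi(t)|\le j^2(t-c)^2/2$ on $[-1,1]$. Since $\mathbb E\langle u,u'\rangle=\mathbb E\langle u,\bar u\rangle=|\bar u|^2$, the affine terms cancel in
$$|\mathbb Eu^{\otimes j}-\bar u^{\otimes j}|^2=\mathbb E\pi(\langle u,u'\rangle)-2\mathbb E\pi(\langle u,\bar u\rangle)+\pi(|\bar u|^2)\le2j^2\eta^2.$$
Thus $|\mathbb E[g(u^{\otimes j}-\mathbb Eu^{\otimes j})]|\le\sqrt{\Sigma_j}\,b+5j\eta$. Take the Euclidean norm over $j$ with weights $a_{l,j}^2\rho^j$, and use $j\rho^{j/2}\le\tau^{-2}$. $\square$

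*Proof of Lemma A.4.* Fix the $\phi_r$, and let $V\subset[-1,1]^m$ consist of the vectors $((g,\phi_r))_r$ with $\|g\|_{p'}\le1$. We first cover $V$ in the maximum norm. The function $\Psi=\frac12\|\cdot\|_p^2$ satisfies the standard smoothness inequality
$$\Psi(u+z)\le\Psi(u)+(\nabla\Psi(u),z)+\tfrac{p-1}2\|z\|_p^2.$$
Given $g$ and $t>0$, start from $u=0$. While some $r$ and some sign satisfy $\pm(g-\nabla\Psi(u),\phi_r)>t$, replace $u$ by $u\pm(t/p)\phi_r$. Each step increases $(g,u)-\Psi(u)$ by at least $t^2/(2p)$, and this quantity never exceeds $1/2$. So there are at most $p/t^2$ steps.

The possible final vectors $((\nabla\Psi(u),\phi_r))_r$ therefore form a $t$-cover of $V$ of size at most $(2m+1)^{p/t^2}$. For $t<m^{-1/2}$ we use the trivial bound $(3/t)^m$ instead. The entropy integral of $V$ in the maximum norm is thus at most $C\sqrt p\,\ell^{3/2}$.

With independent random signs $\epsilon_r$, the process $z\mapsto\sum_r\epsilon_rz_r^2$ on $V$ is subgaussian for the metric $2\sqrt S\max_r|z_r-z_r'|$. Symmetrization and Dudley's inequality give
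$$\mathbb ES\le m\beta^2+C\sqrt p\,\ell^{3/2}\sqrt{\mathbb ES}.$$
Hence $\sqrt{\mathbb ES}\le\sqrt m\beta+C\sqrt p\,\ell^{3/2}$.

Let $S_r$ be the supremum with the $r$-th term omitted. Then $0\le S-S_r\le1$ and $\sum_r(S-S_r)\le S$. Such self-bounding functions of independent variables satisfy
$$\mathbb P(S\ge\mathbb ES+t)\le\exp\big(-t^2/(2\mathbb ES+2t/3)\big)$$
(Boucheron et al., 2013, Theorem 6.12). Consequently $\mathbb P(\sqrt S\ge\sqrt{\mathbb ES}+t)\le e^{-t^2/2}$, and integration completes the proof. $\square$

*Proof of Lemma A.5.* Let $b_l=\|[h^{(l)}]_p\|_p$, so $b_0=0$. Put $\varepsilon=B^3\Gamma\tau^{-5}\ell^2\sqrt{p/m}$. By Lemma A.1(2), it suffices to show that $b_l\le\sqrt{\chi_l}\,b_{l-1}+C\varepsilon$. Abbreviate $h=h^{(l-1)}=\alpha u$, where $u=u^{(l-1)}$.

**Truncation.** Let $\tilde\sigma$ be $\sigma_l$ clipped to $[-T,T]$, where $T=B(1+2\sqrt\ell)$. Put $\tilde h=m^{-1/2}\tilde\sigma(W^{(l)}h)$, and define $\tilde\Phi$ from $\tilde\sigma$ as before. Then
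$$|\sigma_l(\alpha z)-\tilde\sigma(\alpha z)|\le B(|z|-2\sqrt\ell)_++B|\alpha-1||z|,\qquad\mathbb E(|Z|-2\sqrt\ell)_+^2\le m^{-2}.$$
The vector $g=W^{(l)}u$ is standard Gaussian and independent of $\alpha$. The Euclidean norm of $((|g_r|-2\sqrt\ell)_+)_r$ is 1-Lipschitz in $g$ and has mean at most 1. By Gaussian concentration its $L^p$ norm is at most $C\sqrt p$. Together with Lemma A.2, this gives $\|h^{(l)}-\tilde h\|_p\le C\varepsilon$.

**Noise in layer $l$.** Given $M$ and the noise in the lower layers, $\tilde h$ has mean
$$G=m^{-1/2}\big(\tilde\Phi(h)(M_r^{(l)})\big)_{r\le m},$$
where $M_r^{(l)}$ is the $r$-th row. The coordinates of $\tilde h-G$ are conditionally independent, centered and bounded by $2T/\sqrt m$. Hoeffding's inequality gives $[\tilde h-G]_p\le CT\sqrt{p/m}\le C\varepsilon$.

**Means in layer $l$.** Condition on $M^{(1)},\dots,M^{(l-1)}$. Apply Lemma A.4 on the noise space to
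$$\phi_r=\big(\tilde\Phi(h)(M_r^{(l)})-\mathbb E_\Xi\tilde\Phi(h)(M_r^{(l)})\big)/(2T).$$
Here $[G]_p=2T\sqrt{S/m}$ and $[\tilde\Phi(h)]_p=2T\beta$. Thus $\|[G]_p\|_p\le\|[\tilde\Phi(h)]_p\|_p+C\varepsilon$.

**Contraction.** Inequality (3), applied to $\tilde\sigma$, gives
$$|\tilde\Phi(h)-\Phi_l(u)|\le CB|\alpha-1|/\tau+B/m,$$
which has $L^p$ norm at most $C\varepsilon$. Now apply Lemma A.3 with $M$ fixed. By Lemma A.2, its error term satisfies $\|5\eta/\tau^2\|_p\le C\varepsilon$. Finally, $\|[u]_p\|_p\le b_{l-1}+2\|\alpha-1\|_p$ and $\sqrt{\chi_l}\le1/\tau$. Adding these estimates proves the recursion. $\square$

*Proof of Lemma A.6.* Standardize one coordinate so that its laws under $Q$ and $Q_0$ are $\mathcal N(z,t^2)$ and $\mathcal N(0,1)$. Its contribution to $D$ is $z^2/2+\mathsf d(t)$, where
$$\mathsf d(t)=(t^2-1)/2-\log t\ge(t-1)^2/2.$$
Put $y=t^2-1$ and $\epsilon=1/(p-1)\le1/(8+8D)$. Since $t\le1+\sqrt{2D}$, we have $y^2\le16(1+D)\mathsf d(t)$ and $|\epsilon y|\le1/2$.

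By Gaussian integration, this coordinate contributes to $\log\mathbb E_{Q_0}(dQ/dQ_0)^{1+\epsilon}$ the amount
$$-\epsilon\log t-\tfrac12\log(1-\epsilon y)+\frac{\epsilon(1+\epsilon)z^2}{2(1-\epsilon y)}\le\epsilon\,\mathsf d(t)+\tfrac12\epsilon^2y^2+\tfrac98\epsilon z^2\le3\epsilon\big(\mathsf d(t)+z^2/2\big).$$
The sum over coordinates is at most $3\epsilon D\le3/8$. Apply Hölder's inequality. $\square$

### A.3 Step 3. Linear convergence

With a large absolute constant $C_1$, set
$$\Lambda=B^4\Gamma^2\tau^{-7},\qquad p=C_1(v+v^{-1})\tau^{-4}\ell^2\,\frac{(1+q)n}{\lambda_0}\log\frac e\delta.$$
Condition (2) then reads
$$m\ge C_2\Lambda^2\ell^4p\,nq/\lambda_0,\tag{4}$$
where $C_2$ is as large as we wish. Since $\lambda_0\le q$, we have $m\ge2q/(\tau^2\lambda_0)$. Lemma A.1(3) then gives $L\le2\ell/\tau^2$, so $p$ is admissible.

**Events at initialization.** Let $F_0$ be the initial value of the matrix $F$ from Section 5.1. Let $\mathbf a$ be the mean of the output weights, so the residual is $\mathbf r=F^\top\mathbf a-y$. Each of the next four statements adds at most $\delta/4$ to the failure probability.

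1. $\|F_0^\top F_0-K_\infty\|\le\lambda_0/4$. The entries of $F_0^\top F_0$ are $q\,\mathbb E[\langle h,h'\rangle\mid M]$. Lemma A.2 with exponent $P=2\log(e/\delta)$ bounds the $L^P$ norm of the Frobenius error by $Cnq\Lambda\sqrt{P/m}$. Markov's inequality and (2) give the claim.
2. $|\mathbf r(0)|^2\le r_*^2:=Cn(1+vq)\log(e/\delta)$. Indeed, statement 1 gives $\|F_0\|_F^2\le2nq$, and we apply Gaussian concentration in the independent vector $\mathbf a(0)$.
3. $[h^{(L-1)}(x_i)]_p\le C\Lambda\ell^2\sqrt{p/m}$ for all $i$. This follows from Lemma A.5, since $ne^{-p}\le\delta/4$.
4. $|M^{(1)}x_i|\le3\sqrt m$ for all $i$, and $\|M^{(l)}\|\le3\sqrt m$ for $2\le l<L$. Each of these bounds fails with probability at most $e^{-m/2}$.

Work on the intersection of these events. Let $\mathcal B$ be the ball of radius $R=2r_*/\sqrt{\lambda_0}$ around the initial parameters. Then
$$(1+v)R^2/s^2\le Cp\tau^2/(C_1\ell^2).\tag{5}$$
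We show that, throughout $\mathcal B$ and for all $i$,
$$|\mathbb E_Qh^{(L-1)}(x_i)-\mathbb E_{Q_0}h^{(L-1)}(x_i)|\le C\Lambda\ell^2\sqrt{p/m}.\tag{6}$$

**Softplus link.** Both $\psi$ and $\log\psi$ are 1-Lipschitz, and $\mathsf d(t)\le(t-1)^2/2+(t-1)\log t$. Hence, on $\mathcal B$,
$$\mathrm{KL}(Q\|Q_0)\le R^2\Big(\frac1{2s^2}+\frac1s\Big)\le\frac{(1+v)R^2}{s^2}.$$
By (5), Lemma A.6 applies. Use it for $\langle z,h^{(L-1)}-\mathbb E_{Q_0}h^{(L-1)}\rangle$, with $z$ an arbitrary unit vector. Statement 3 then gives (6).

**Identity link.** Here some standard deviations may vanish. Put $\epsilon=(7B)^{-L}m^{-1/2}$, and obtain $Q'$ from $Q$ by raising every standard deviation below $\epsilon s$ to $\epsilon s$.

For $t\ge\epsilon$ we have $\mathsf d(t)\le C(t-1)^2\log(1/\epsilon)$. Also $\log(1/\epsilon)\le C\ell^2/\tau^2$. So (5) and Lemma A.6 give (6) for $Q'$.

Couple the normalized weights $W\sim Q$ and $W'\sim Q'$ through the same noise. By statement 4 and $R/\sqrt v\le\sqrt m$, the mean of $Wz$ has norm at most $4\sqrt m|z|$. Each column of standard deviations has norm at most $2\sqrt m$. Thus, for a fixed vector $z$, with $z=x_i$ in the first layer, the $L^2$ norms over the noise satisfy
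$$\|Wz\|_2,\ \|W'z\|_2\le6\sqrt m|z|,\qquad\|(W-W')z\|_2\le\epsilon\sqrt m|z|.$$
The growth and Lipschitz bounds now give, by induction,
$$\|h'^{(l)}\|_2\le(7B)^l,\qquad\|h^{(l)}-h'^{(l)}\|_2\le\epsilon(7B)^l\le m^{-1/2}.$$
This proves (6) for $Q$.

**The flow.** By (4) and (6), $\|F-F_0\|\le\sqrt{\lambda_0}/8$ on $\mathcal B$. Since $\sqrt{3/4}-1/8>1/\sqrt2$, we have $F^\top F\succeq(\lambda_0/2)I$ there. Consequently
$$|\nabla\mathcal R|^2\ge|\nabla_{\mathbf a}\mathcal R|^2=|F\mathbf r|^2\ge\lambda_0\mathcal R.$$

For the softplus link, $\hat f$ is smooth, being the integral of a polynomially bounded function against a nondegenerate Gaussian density. For the identity link, its gradient is locally Lipschitz by the assumptions on $\sigma$. The flow $\theta=(\mu,\omega)$ therefore exists locally and is unique.

While the flow lies in $\mathcal B$ and $\mathbf r\ne0$,
$$\dot{\mathcal R}\le-\lambda_0\mathcal R,\qquad\frac d{dt}|\mathbf r|=-\frac{|\nabla\mathcal R|^2}{|\mathbf r|}\le-\sqrt{\lambda_0/2}\,|\dot\theta|.$$
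If $\mathbf r=0$, the flow is stationary. Its length is thus at most $r_*\sqrt{2/\lambda_0}<R$. It never leaves $\mathcal B$, so it exists for all time, converges, and has the stated rate. $\square$

## B Proof of Theorem 4.3

Write $U\lesssim V$ for $U\le A^CV$. Keep $r_*$ from Appendix A.3, and set $R=r_*/\sqrt\gamma\lesssim\sqrt{\bar n}$. All moment exponents below are $\lesssim\bar n$. They are therefore admissible under the width assumption, even when $\tau$ is replaced by $\tau/\sqrt3$. We write $h$ for $h^{(L-1)}$.

**Lemma B.1 (Hessian).** *With probability at least $1-\delta/4$, we have $\|\nabla_\mu^2\hat f\|\lesssim\bar n/\sqrt m$ for all inputs $x,x_1,\dots,x_n$ and all $|\mu-\mu(0)|\le R$.*

**Lemma B.2 (Initial tangent kernel).** *For fixed unit inputs $x,x'$ and $P=4\log(en/\delta)$,*
$$\big\|\langle\nabla\hat f_0(x),\nabla\hat f_0(x')\rangle-\Theta(x,x')\big\|_P\lesssim m^{-1/2}.$$
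*Moreover, $\Theta$ is positive semidefinite and $\Theta(x,x)\lesssim1$.*

*Proof of Lemma B.1.* Fix an input. Let $w$ denote the hidden means divided by $\sqrt v$, with initial value $w_0=\sqrt\rho M$. Put $\varsigma=\tau/\sqrt3$ and $H_k(w)=\mathbb Eh(w+\sqrt k\,\varsigma\Xi)$. Then
$$H_{k+1}(w)=\mathbb EH_k(w+\varsigma\Xi),\qquad\hat f=\sqrt q\,\langle\mathbf a,H_3(w)\rangle.$$
Choose $p=9(1+R^2/(2v\varsigma^2))+\log(8n/\delta)\lesssim\bar n$.

**First derivatives.** Differentiating the density gives $\partial_zH_1=\varsigma^{-1}\mathbb E[\langle z,\Xi\rangle(h-H_1)]$. Hence $\|DH_1\|\le\varsigma^{-1}[h]_2$, at noise level $\varsigma$. Define
$$j(w)=\big(\mathbb E_{\Xi'}\|DH_1(w+\varsigma\Xi')\|^2\big)^{1/2}.$$
The entries of $w_0+\varsigma\Xi+\varsigma\Xi'$ are independent $\mathcal N(0,1-\varsigma^2)$. The quantities $\sigma_l,B,\Gamma$ depend only on the total variance. So Lemma A.5 at noise level $\varsigma$ and Jensen's inequality give
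$$\|j(w_0+\varsigma\Xi)\|_p\lesssim\sqrt{p/m}.$$
Also $\|DH_2\|\le j$.

**Second derivatives.** For a vector function $G$ of polynomial growth, Bessel's inequality gives
$$\|D\,\mathbb EG(w+\varsigma\Xi)\|_F^2=\varsigma^{-2}\sum_k|\mathbb E\,\Xi_kG|^2\le\varsigma^{-2}\mathbb E|G|^2.$$
Let $G_r(w)$ be the Hessian of the $r$-th coordinate of $H_2$. Taking $G=\partial_zH_1$ for unit $z$ yields
$$\Big\|\sum_rG_r^2\Big\|=\sup_{|z|=1}\sum_r|G_rz|^2\le j^2/\varsigma^2.$$
For $|\mathbf a-\mathbf a(0)|\le R$, the Hessian of $(w,\mathbf a)\mapsto\langle\mathbf a,H_2(w)\rangle$ therefore has norm at most
$$\Upsilon(w)=\Big\|\sum_r\mathbf a_r(0)G_r(w)\Big\|+(1+R/\varsigma)\,j(w).$$

For fixed symmetric $N\times N$ matrices and independent standard normals $g_r$, Tropp (2012, Theorem 4.1) proves
$$\mathbb P\Big(\Big\|\sum_rg_rG_r\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2}{2\|\sum_rG_r^2\|}\Big).$$
We may take $N\le Lm^2$, because the first layer enters only through its product with the input. Since $\mathbf a(0)$ is independent of $w_0$ and $\Xi$, we obtain $\|\Upsilon(w_0+\varsigma\Xi)\|_p\lesssim\bar n/\sqrt m$.

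**Uniformity.** By Markov's inequality, with probability at least $1-e^{-p}$ over the initialization,
$$\big(\mathbb E_\Xi\Upsilon(w_0+\varsigma\Xi)^p\big)^{1/p}\lesssim\bar n/\sqrt m.$$
Lemma A.6 then gives $\mathbb E_\Xi\Upsilon(w+\varsigma\Xi)\lesssim\bar n/\sqrt m$ for all $|w-w_0|\le R/\sqrt v$. This bounds the Hessian of $\langle\mathbf a,H_3\rangle$. Rescale, and take a union bound over the $n+1$ inputs. $\square$

*Proof of Lemma B.2.* Let $H,H'$ be the values of $H_3(w_0)$ at the two inputs, and let $J,J'$ be their Jacobians. Write $k(\rho)=k_{L-1}(x,x')$. Then
$$\langle\nabla\hat f_0(x),\nabla\hat f_0(x')\rangle=q\langle H,H'\rangle+(q/v)\,\mathbf a(0)^\top JJ'^\top\mathbf a(0).$$
Lemma A.2 gives $\|\langle H,H'\rangle-k(\rho)\|_P\lesssim m^{-1/2}$.

Given $M$, the second term has mean $q\rho\operatorname{tr}(JJ'^\top)$. By Gaussian hypercontractivity, its conditional centered $L^P$ norm is at most
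$$CPq\|JJ'^\top\|_F\le CPq\sqrt m\,\|J\|\|J'\|.$$
Since $\|J\|\le[h]_2/\tau$, Lemma A.5 with exponent $2P$ shows that this is $\lesssim m^{-1/2}$ in $L^P$. It remains to compare the trace with $k'(\rho)$.

For noises $\Xi,\Xi'$ with correlation $t$, define
$$\Delta(t)=\mathbb E\big[\langle h(x;w_0+\tau\Xi),h(x';w_0+\tau\Xi')\rangle\mid M\big]-k(\rho+\tau^2t).$$
By the Hermite expansion, the first term is a power series in $t$ with linear coefficient $\tau^2\operatorname{tr}(JJ'^\top)$. The absolute sum of its coefficients is at most $(\mathbb E_\Xi|h|^2\,\mathbb E_{\Xi'}|h'|^2)^{1/2}$, which has $L^P$ norm at most $C$.

By induction in (1), $k$ is a power series whose coefficients have absolute sum at most 1. The same holds for $t\mapsto k(\rho+\tau^2t)$, since $\rho+\tau^2=1$.

For $0\le t\le1/2$, the two weight arrays are standard Gaussian with correlation $\rho+\tau^2t\le1-\tau^2/2$. Lemma A.2 therefore gives $\|\Delta(t)\|_P\lesssim m^{-1/2}$.

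Let $U$ be the Taylor polynomial of $\Delta$ of degree $N=\lceil\log_2m\rceil$. The coefficient bounds give $\|U(t)-\Delta(t)\|_P\le C/m$ on $[0,1/2]$. The Markov and Nikolskii inequalities for polynomials give
$$|U'(0)|\le CN^2\max_{[0,1/2]}|U|\le CN^3\Big(\int_0^{1/2}U^2\Big)^{1/2}.$$
Thus $\|\Delta'(0)\|_P\lesssim m^{-1/2}$. Since $\Delta'(0)=\tau^2(\operatorname{tr}(JJ'^\top)-k'(\rho))$, the estimate follows.

Letting $m\to\infty$ shows that $\Theta$ is a limit of Gram kernels, so it is positive semidefinite. The coefficient bound gives $\Theta(x,x)\le q\max_j(j+1)\rho^j\lesssim1$. $\square$

*Proof of Theorem 4.3.* Lemmas A.2, B.1 and B.2 and Markov's inequality give an event of probability at least $1-\delta$ with three properties:

- The Hessian bound of Lemma B.1 holds with some $\beta\lesssim\bar n/\sqrt m$.
- The initial tangent kernel on the $n+1$ inputs has entrywise error $\lesssim m^{-1/2}$.
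- $\|F_0\|_F^2\le2nq$ and $|\mathbf r(0)|\le r_*$.

The width assumption ensures that $\sqrt n\,\beta r_*\le\gamma/6$.

**Convergence.** Let $\mathbf r^{\rm lin}$ be the linearization of $\mathbf r$ at $\mu(0)$. On the ball of radius $R$, we have $|\mathbf r-\mathbf r^{\rm lin}|\le\sqrt n\beta R^2/2\le r_*$. Hence the sublevel set $\{\mathcal L\le\mathcal L(\mu(0))\}$ lies in the convex set
$$\{\mu:\ |\mu-\mu(0)|\le R,\ |\mathbf r^{\rm lin}|\le2r_*\}.$$
On this set $|\mathbf r|\le3r_*$, so
$$\nabla^2\mathcal L\succeq(\gamma-3\sqrt n\beta r_*)I\succeq(\gamma/2)I.$$
A global minimizer exists by coercivity. Every global minimizer, and the whole flow, lie in the sublevel set. Strong convexity gives uniqueness and the stated rate.

**The limit.** Put $\alpha=-\mathbf r(\mu_*)/\gamma$, so that $\sum_i|\alpha_i|\le\sqrt n\,r_*/\gamma\lesssim\bar n$. Stationarity gives
$$\mu_*-\mu(0)=\sum_i\alpha_i\nabla\hat f(x_i;\mu_*).$$
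On the ball, gradients move by at most $\beta R\lesssim\bar n^{3/2}/\sqrt m$, and their initial norms are $\lesssim1$. Inner products of gradients at any two points of the ball therefore differ from the corresponding entries of $\Theta$ by $\lesssim\bar n^{3/2}/\sqrt m$.

Integrating along the segment from $\mu(0)$ to $\mu_*$ gives, for each of the $n+1$ inputs $z$,
$$\hat f(z;\mu_*)-\hat f_0(z)=\Theta(z,X)\alpha+\mathcal E(z),\qquad|\mathcal E(z)|\lesssim\bar n^{5/2}/\sqrt m.$$
On the training inputs, this says that
$$\alpha=(\Theta(X,X)+\gamma I)^{-1}\big(y-\hat f_0(X)-\mathcal E(X)\big).$$
Positive semidefiniteness gives $|(\Theta(X,X)+\gamma I)^{-1}\Theta(X,x)|\le\sqrt{\Theta(x,x)/\gamma}$. The error at $x$ is therefore at most
$$|\mathcal E(x)|+\sqrt{\Theta(x,x)/\gamma}\;|\mathcal E(X)|\lesssim\bar n^3/\sqrt m.\qquad\square$$

## C Proof of Corollary 4.2 and Positivity of the Kernel

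**Part 1.** This follows from $|\sigma_l|\le1$ and $\sigma_l^2=1$ almost everywhere.

**Part 2.** The hypothesis gives $V_l(N)\le N$ for $N\ge1$, so $\kappa_l\le1$. The definition gives $\kappa_l\ge-1/2$. Thus $\Gamma\le L$.

For $0<z<1$ we have $|\sigma_l(\pm z)|\ge z|\sigma_l(\pm1)|$. Since $\mathbb E\sigma_l(Z)^2=1$ and $\mathbb E[Z^2;0<Z<1]>1/16$, it follows that $|\sigma_l(\pm1)|\le4$. Monotonicity on $[-1,1]$ and the hypothesis outside this interval give $|\sigma_l(z)|\le4\max(1,|z|)$.

**Part 3.** The map $V(t)=\mathbb E\tanh^2(\sqrt tZ)$ satisfies $0<V(t)<t$ and $V(t)=t-2t^2+O(t^3)$. So $1/V(t)-1/t$ lies between two positive constants on $(0,1]$, and $q_l\asymp1/(l+1)$.

From $|\tanh z-z|\le|z|^3/3$ we get
$$1-a_{l,1}^2\le Cq_{l-1}^3/q_l\le C/l^2.$$
Each $a_{l,1}$ is positive and independent of $L$, so $\prod_la_{l,1}^2\ge c$.

Since $\rho=1-1/L\ge1/2$, the Schur product theorem gives $k_1(X,X)\succeq\lambda_1I$ and $k_l(X,X)\succeq\rho a_{l,1}^2k_{l-1}(X,X)$. Therefore $\lambda_0\ge cq\lambda_1$, with $q\asymp1/L$. Substituting this and $\Gamma^4\tau^{-18}\le L^{13}$ into (2) gives the stated width. $\square$

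**Positivity.** A function of linear growth that is not almost everywhere affine has infinitely many nonzero Hermite coefficients. If $x_i\ne\pm x_j$ for $i\ne j$, the entrywise powers of $k_0(X,X)$ tend to $I$. Hence $k_1(X,X)$ is positive definite. Entrywise powers of order at least one preserve positive definiteness, so (1) gives $\lambda_0>0$. $\square$
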